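# Circulant Preconditioners for Complex Toeplitz Matrices via the Trapezoidal Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A_n$ be the $n$-by-$n$ Toeplitz matrix generated by a continuous, $2\pi$-periodic, complex-valued function with no zeros, and let $C_n$ be the circulant matrix nearest to it in the Frobenius norm. R. Chan and Yeung proved that the eigenvalues of $(C_n^{-1}A_n)^*(C_n^{-1}A_n)$ cluster around one. They deduced that if $A_n$ has condition number $O(n^\alpha)$, then the conjugate gradient method for the preconditioned normal equations needs $O(\alpha\log n+1)$ steps. We give a short proof of both statements. The clustering follows from Fejér's theorem, the exactness of the trapezoidal rule and a dimension count, with no matrix splitting or perturbation theorem. Under the same hypotheses, for a fixed tolerance and in exact arithmetic, the proof also shows that the number of steps is $o(\log n)$.

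**Abbreviated Title.** Toeplitz Systems and the Trapezoidal Rule.

**Key Words.** Toeplitz matrix, optimal circulant preconditioner, trapezoidal rule, Fejér mean, conjugate gradient method.

**AMS(MOS) Subject Classifications.** 65F10, 65F15

## 1 Introduction.

This paper concerns the iterative solution of $A_nx=b$, where $A_n=(a_{j-k})_{0\le j,k<n}$ is a complex Toeplitz matrix. We assume that the $a_k$ are the Fourier coefficients of a continuous $2\pi$-periodic function $f$, called the generating function.

A matrix is circulant if its $(j,k)$th entry depends only on $j-k$ modulo $n$. Define the unitary matrix $F_n$ by

$$[F_n]_{kj}=\frac{1}{\sqrt n}e^{-ik\theta_j},\qquad \theta_j=\frac{2\pi j}{n},\qquad 0\le j,k<n.$$

The circulant matrices are then exactly the matrices

$$F_n\Lambda_nF_n^*,\qquad \Lambda_n\ \text{diagonal}, \tag{1}$$

see Davis [9]. Strang [16] proposed using them as preconditioners for Toeplitz systems, and T. Chan [8] introduced the circulant $C_n$ that is nearest to $A_n$ in the Frobenius norm. As $A_n$ need not be Hermitian, the conjugate gradient method is applied to

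$$G_n^*G_nx=G_n^*C_n^{-1}b,\qquad G_n\equiv C_n^{-1}A_n. \tag{2}$$

With the Fast Fourier Transform, one step costs $O(n\log n)$ operations, because $C_n$ is circulant and $A_n$ is a block of a circulant of order $2n$.

Chan and Yeung [7], extending their work [5] on positive $f$, proved that the spectrum of $G_n^*G_n$ is clustered around one whenever $f$ has no zeros. If also the condition number $\kappa(A_n)=\|A_n\|_2\|A_n^{-1}\|_2$ is $O(n^\alpha)$, they showed that $O(\alpha\log n+1)$ steps suffice. Their proof approximates $f$ by a trigonometric polynomial and estimates the entries of the resulting matrices, so as to split $A_n-C_n$ into a part of low rank and a part of small norm. The splitting is carried over to $G_n$ and then to $G_n^*G_n$, where an interlace theorem is applied. The step count uses another splitting, of $A_n^*A_n$, and a Chebyshev estimate. The same decomposition of $A_n-C_n$ underlies later work such as Hon [13].

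Other routes to clustering are available. Potts and Steidl [14] and Chan, Potts and Steidl [4] work with preconditioners whose eigenvalues are samples of the generating function. For a trigonometric polynomial, such a matrix differs from the Toeplitz matrix by a term of low rank only. This saves the entrywise estimate, but one still has to follow the low rank terms through products and apply a perturbation theorem. The Korovkin-type theory of Serra [15] reduces the clustering of $A_n-C_n$ around zero to a test on a few functions, see also Di Benedetto and Serra Capizzano [10] and, for a recent statement, Fasino, Furchì, Loi and Serra-Capizzano [11]. There the work lies in the general theorem, and the passage from $A_n-C_n$ to $G_n^*G_n$ remains to be made.

Our aim is to prove the results of [7] without any splitting. The sesquilinear form of $A_n$ is an integral against $f$, and that of $C_n$ is a trapezoidal sum against a Fejér mean of $f$. Since the trapezoidal rule is exact in degrees below $n$, a single identity shows that $A_nu$ is close to $C_nu$ whenever the first and last few entries of $u$ vanish. Thus $G_n$ almost preserves length on an explicit subspace of bounded codimension, and the clustering follows by counting dimensions. We use three textbook facts, all of which are also used in [7]: the diagonalization (1), Fejér's theorem, and the polynomial error bound for the conjugate gradient method.

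Several ingredients come from earlier work. The description of $C_n$ in Lemma 1 is found in Chan, Jin and Yeung [2] and Chan and Yeung [6]. Quadrature rules were used to construct preconditioners by Chan and Ng [3]. The exactness we exploit is the analytic form of the fact behind [16], that a band Toeplitz matrix agrees with a circulant outside two corners. Discarding a bounded number of end coordinates occurs in the Wiener class analysis of R. Chan [1], and polynomial approximation is the basis of [5, 7]. Lemma 2 is the argument of Winther [17]. Our contribution is the direct route from the quadrature identity to the full theorem, together with the sharper step count. Both lemmas are proved below.

In §2, we express $A_n$ and $C_n$ by an integral and a sum. The clustering theorem is proved in §3 and the step count in §4. We close with some remarks in §5.

## 2 The Forms of $A_n$ and $C_n$.

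Write $\mathcal C_{2\pi}$ for the continuous $2\pi$-periodic complex-valued functions, and $\|\cdot\|_\infty$ for the supremum norm. The mean of $g\in\mathcal C_{2\pi}$ and its trapezoidal approximation are

$$\mathcal I(g)=\frac1{2\pi}\int_{-\pi}^{\pi}g(\theta)\,d\theta,\qquad \mathcal Q_n(g)=\frac1n\sum_{j=0}^{n-1}g(\theta_j).$$

Both take the value $1$ at $g=1$, and both vanish at $e^{ik\theta}$ for $0<|k|<n$. Hence

$$\mathcal I(g)=\mathcal Q_n(g)\quad\text{for all trigonometric polynomials $g$ of degree less than $n$.} \tag{3}$$

To a vector $u\in\mathbb C^n$ we attach the polynomial $\hat u(\theta)=\sum_{k=0}^{n-1}u_ke^{ik\theta}$. By (3), $\mathcal Q_n(|\hat u|^2)=\mathcal I(|\hat u|^2)=\|u\|_2^2$. The Cauchy–Schwarz inequality therefore gives, for $g\in\mathcal C_{2\pi}$ and $u,v\in\mathbb C^n$,

$$\max\left\{|\mathcal I(g\,\hat u\,\overline{\hat v})|,\ |\mathcal Q_n(g\,\hat u\,\overline{\hat v})|\right\}\le\|g\|_\infty\|u\|_2\|v\|_2. \tag{4}$$

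The Fourier coefficients of $f\in\mathcal C_{2\pi}$ are $a_k=\mathcal I(fe^{-ik\theta})$, and its Fejér means are

$$\sigma_n(\theta)=\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)a_ke^{ik\theta}.$$

Fejér's theorem states that $\|f-\sigma_n\|_\infty\to0$ as $n\to\infty$, see Zygmund [18].

**Lemma 1** *Let $f\in\mathcal C_{2\pi}$. Then $C_n=F_n\,\mathrm{diag}(\sigma_n(\theta_j))\,F_n^*$ and $\|C_n\|_2\le\|A_n\|_2$. Moreover, for all $u,v\in\mathbb C^n$,*

$$v^*A_nu=\mathcal I(f\,\hat u\,\overline{\hat v}),\qquad v^*C_nu=\mathcal Q_n(\sigma_n\hat u\,\overline{\hat v}). \tag{5}$$

**Proof:** We have $\|F_n\Lambda_nF_n^*-A_n\|_F=\|\Lambda_n-F_n^*A_nF_n\|_F$. Among diagonal matrices $\Lambda_n$, this is minimized exactly by the one with entries

$$[F_n^*A_nF_n]_{jj}=\frac1n\sum_{k,\ell=0}^{n-1}a_{k-\ell}\,e^{i(k-\ell)\theta_j}=\sigma_n(\theta_j).$$

By (1), this identifies $C_n$. No entry of $F_n^*A_nF_n$ exceeds $\|A_n\|_2$ in modulus, so $\|C_n\|_2\le\|A_n\|_2$. Both sides of the first identity in (5) equal $\sum_{j,k}\bar v_ja_{j-k}u_k$. The second holds because $[F_n^*u]_j=\hat u(\theta_j)/\sqrt n$. □

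## 3 Clustering of the Spectrum.

For $m\ge1$ and $n>2m$, let $X_{n,m}$ be the space of vectors in $\mathbb C^n$ whose first $m$ and last $m$ entries are zero. Its codimension is $2m$. We first compare $A_n$ and $C_n$ on this space.

**Theorem 1** *Let $f\in\mathcal C_{2\pi}$, $m\ge1$ and $n>2m$. Then for all $u\in X_{n,m}$,*

$$\|(A_n-C_n)u\|_2\le\big(\|f-\sigma_m\|_\infty+\|\sigma_n-\sigma_m\|_\infty\big)\|u\|_2. \tag{6}$$

**Proof:** The frequencies of $\hat u$ lie in $[m,n-1-m]$ and $\sigma_m$ has degree less than $m$, so the frequencies of $\sigma_m\hat u$ lie in $[0,n-1]$. For any $v\in\mathbb C^n$, the polynomial $\sigma_m\hat u\,\overline{\hat v}$ thus has degree less than $n$. By (3) and (5),

$$v^*(A_n-C_n)u=\mathcal I\big((f-\sigma_m)\,\hat u\,\overline{\hat v}\big)-\mathcal Q_n\big((\sigma_n-\sigma_m)\,\hat u\,\overline{\hat v}\big).$$

Now apply (4) to both terms and take $v=(A_n-C_n)u$. □

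The clustering theorem [7, Theorem 2] follows.

**Theorem 2** *Suppose that $f\in\mathcal C_{2\pi}$ has no zeros, and let $\epsilon>0$. There are integers $M$ and $N$ such that for all $n>N$, the matrix $C_n$ is nonsingular and at most $M$ eigenvalues of $G_n^*G_n$ lie outside $[1-\epsilon,1+\epsilon]$.*

**Proof:** We may assume $\epsilon\le1$. Let $\mu=\min|f|>0$. By Fejér's theorem, there is an $m\ge1$ such that $\|f-\sigma_k\|_\infty\le\epsilon\mu/10$ for all $k\ge m$. Let $n>2m$. Then $|\sigma_n|\ge9\mu/10$, so by Lemma 1, $C_n$ is nonsingular and $\|C_n^{-1}\|_2\le10/(9\mu)$. For every unit vector $u\in X_{n,m}$, (6) gives

$$\|G_nu-u\|_2\le\|C_n^{-1}\|_2\,\|(A_n-C_n)u\|_2\le\frac{10}{9\mu}\cdot\frac{3\epsilon\mu}{10}=\frac\epsilon3,$$

and therefore

$$1-\epsilon\le\|G_nu\|_2^2\le1+\epsilon. \tag{7}$$

Consider the span of the eigenvectors of $G_n^*G_n$ with eigenvalues greater than $1+\epsilon$. Every unit vector in it violates (7). It therefore meets $X_{n,m}$ only in zero, and its dimension is at most $2m$. The same applies to the eigenvalues less than $1-\epsilon$. Thus we can take $M=4m$ and $N=2m$. □

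## 4 Rate of Convergence.

Suppose that $A_n$ and $C_n$ are nonsingular. Let $x$ solve (2), and let $x_k$ be the $k$th conjugate gradient iterate, computed in exact arithmetic from any starting vector $x_0$. As in [7], we measure the error by

$$E_k=\|G_n(x-x_k)\|_2.$$

We number the eigenvalues $\delta_j>0$ of $G_n^*G_n$ by their distance from one:

$$|\delta_1-1|\ge|\delta_2-1|\ge\cdots\ge|\delta_n-1|.$$

For every polynomial $P$ of degree at most $k$ with $P(0)=1$, we have the standard bound

$$E_k\le E_0\max_{1\le\ell\le n}|P(\delta_\ell)|, \tag{8}$$

see Golub and Van Loan [12]. In particular $E_k=0$ for $k\ge n$. With this numbering, the outliers on both sides of one can be treated together.

**Lemma 2** *For $1\le k<n$,*

$$E_k\le E_0\prod_{j=1}^k\gamma_j,\qquad\text{where}\quad\gamma_j\equiv2\,\Big|1-\frac1{\delta_j}\Big|.$$

**Proof:** Take $P(t)=\prod_{j=1}^k(\delta_j-t)/\delta_j$ in (8). If $\ell\le k$, then $P(\delta_\ell)=0$. If $\ell>k$, then for each $j\le k$,

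$$\frac{|\delta_j-\delta_\ell|}{\delta_j}\le\frac{|\delta_j-1|+|\delta_\ell-1|}{\delta_j}\le\gamma_j.\qquad\square$$

**Theorem 3** *Suppose that $f\in\mathcal C_{2\pi}$ has no zeros. There is an integer $K$, depending only on $f$, with the following property. For every $\epsilon\in(0,1/3)$, there are integers $M$ and $N$, depending only on $f$ and $\epsilon$, such that if $n>N$ and $A_n$ is nonsingular, then*

$$E_k\le\big(2\kappa(A_n)^2\big)^K(3\epsilon)^{k-M}E_0,\qquad k\ge M. \tag{9}$$

**Proof:** Apply Theorem 2 with $1/3$ and with $\epsilon$. Call the two bounds on the number of outliers $K$ and $M$, enlarging $M$ if necessary so that $M\ge K$. Let $N$ be the larger of the two thresholds. By Lemma 1,

$$\frac1{\delta_j}\le\|A_n^{-1}C_n\|_2^2\le\|A_n^{-1}\|_2^2\,\|A_n\|_2^2=\kappa(A_n)^2.$$

Since also $1\le\kappa(A_n)^2$, we have $\gamma_j\le2\kappa(A_n)^2$ for all $j$. For $j>K$ we have $|\delta_j-1|\le1/3$, so $\delta_j\ge2/3$ and $\gamma_j\le3|\delta_j-1|\le1$. For $j>M$, the same inequality gives $\gamma_j\le3\epsilon$. Inserting these three bounds in Lemma 2 proves (9) for $k<n$. For $k\ge n$ the left side is zero. □

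**Corollary 1** *Suppose that $f\in\mathcal C_{2\pi}$ has no zeros, and that $A_n$ is nonsingular for large $n$ with $\kappa(A_n)=O(n^\alpha)$, $\alpha\ge0$. Fix $\tau\in(0,1)$. As $n\to\infty$, the number of steps needed to reach $E_k\le\tau E_0$ is $O(\alpha\log n+1)$, and the total work is $O(\alpha n\log^2n+n\log n)$. These quantities are also $o(\log n)$ and $o(n\log^2n)$ respectively. All bounds are uniform in $b$ and $x_0$.*

**Proof:** Let $\kappa(A_n)\le cn^\alpha$ for large $n$, and fix $\epsilon\in(0,1/3)$. By (9), for large $n$ the number of steps $k(n)$ satisfies

$$k(n)\le M+1+\frac{2K\alpha\log n+K\log(2c^2)+\log(1/\tau)}{\log(1/(3\epsilon))}.$$

With $\epsilon=1/6$, this is $O(\alpha\log n+1)$. For general $\epsilon$ it gives

$$\limsup_{n\to\infty}\frac{k(n)}{\log n}\le\frac{2K\alpha}{\log(1/(3\epsilon))}.$$

Because $K$ does not depend on $\epsilon$, letting $\epsilon\to0$ shows that $k(n)=o(\log n)$. Finally, the eigenvalues $\sigma_n(\theta_j)$ of $C_n$ are obtained from the entries of $A_n$ with one Fast Fourier Transform, and each step costs $O(n\log n)$ operations. □

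When $\alpha=0$, the first factor in (9) is bounded. For every $\epsilon\in(0,1/3)$ and all large $n$, the error then decreases like $(3\epsilon)^k$, with a constant independent of $n$. This is the superlinear convergence noted in [7].

## 5 Concluding Remarks.

We have obtained the clustering theorem and the step count of Chan and Yeung under their original hypotheses. The algorithm is unchanged, and we refer to [7, §5] for numerical experiments.

Although their splitting [7, Theorem 1] was not needed, it also follows from (6), for every $f\in\mathcal C_{2\pi}$. If $\Pi$ is the orthogonal projection onto $X_{n,m}$, then

$$A_n-C_n=(A_n-C_n)(I_n-\Pi)+(A_n-C_n)\Pi.$$

The first term has rank at most $2m$. The second has norm at most $3\sup_{k\ge m}\|f-\sigma_k\|_\infty$, which tends to zero as $m\to\infty$.

The gain from $O(\log n)$ to $o(\log n)$ comes from the way outliers are counted. In [7], every eigenvalue below $1-\epsilon$ is charged a factor of order $\kappa(A_n)^2$, and the number of such eigenvalues may grow as $\epsilon$ decreases. In (9), only $K$ eigenvalues are charged this factor, however small $\epsilon$ is.
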